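# The Multispecies Coalescent Is Toric: Complete Invariants and an Exact Criterion for Rooting Species Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A species tree can be rooted without an outgroup or a clock because the multispecies coalescent (MSC) constrains the distribution of unrooted gene tree topologies. The rooting methods QR and QR-STAR use constraints that were computed for five taxa. Here we determine all invariants for every rooted binary species tree, with one lineage sampled per species. We prove that a linear change of coordinates turns the gene tree distribution into an explicit list of monomials, so that the model is toric. The reason is that unrooted topologies determine the joint law of the numbers of ancestral lineages on all branches, apart from one explicit ambiguity at the root. This holds for arbitrary coalescence rates, provided that lineages merge in uniformly chosen pairs. In that generality we characterize exactly when the root of a given unrooted species tree is identifiable, and give a polynomial-time method that is statistically consistent on true gene trees whenever it is. We also prove that a mixture of $r$ MSC models on arbitrary rooted binary trees, with generic weights and branch lengths, is identifiable among mixtures of at most $r$ trees when there are $n\ge7$ taxa and $(r-1)(n-1)<2^{n-7}$.

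**Keywords:** Species Tree Estimation · Rooting · Phylogenetic Invariants · Multispecies Coalescent

## 1 Introduction

Dating and comparative analyses need rooted species trees, but gene trees are usually estimated without roots. Incomplete lineage sorting, as modeled by the multispecies coalescent (MSC), offers a way to recover the missing direction of time. Allman, Degnan, and Rhodes (ADR) [3] showed that unrooted gene tree topologies identify the rooted species tree on five or more taxa. Their proof rests on equalities (*invariants*) and inequalities among the probabilities of the 15 quintet trees. Quintet Rooting (QR) [18] turned these constraints into a cost function. Tabatabaee, Roch, and Warnow [16] proved that its variant QR-STAR is statistically consistent, and later bounded its sample complexity [17].

Behind this work is a more basic question: what are all the constraints that a rooted species tree places on its unrooted gene trees? To our knowledge, the invariants of the full distribution have been determined only for at most five taxa, by direct computation [3,6]. For larger trees, invariants are known for summaries such as clade, split and quartet probabilities [1,2,4].

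For group-based models of sequence evolution, the corresponding question has a complete answer. A Fourier transform makes the parameterization monomial [11], so the models are *toric* and their invariants reduce to binomials [15]. Gene tree probabilities under the MSC are sums over coalescent histories [8], and we know of no comparable result for them.

We prove four results for binary species trees with one lineage sampled per species.

1. Unrooted gene tree topologies determine the joint law of the numbers of lineages leaving all branches, except that five configurations at the root cannot be told apart. This requires only that lineages merge in uniformly chosen pairs (Theorem 1).
2. The MSC is toric on every such tree. This gives all of its linear and polynomial invariants (Theorem 2).
3. Under the assumption of the first result, the root of a given unrooted tree is identifiable exactly when certain coalescences next to it have positive probability. A polynomial-time method without tuning parameters is consistent in all these cases (Theorem 3).
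4. Generic mixtures of exponentially many rooted species trees are identifiable among mixtures with no more components (Theorem 4).

Section 2 reviews the theory we use. Section 3 introduces the general model and the rooting method, Section 4 proves the theorems, and Section 5 discusses their limits. The lemmas are proved in the Supplementary Materials.

## 2 Background

Let $R$ be a rooted binary species tree on a set $\mathcal L$ of $n\ge4$ taxa. A *cluster* is the leaf set $S$ below a non-root vertex, and *branch $S$* is the branch above that vertex. The two clusters below the root are called $U$ and $W$.

Under the MSC, each of the $n-2$ non-singleton clusters has a branch length $\ell_S>0$ in coalescent units, and we set $X_S=e^{-\ell_S}$. Let $\mathcal T$ be the set of $(2n-5)!!$ unrooted binary trees on $\mathcal L$, and let $P_{R,\ell}\in\mathbb R^{\mathcal T}$ be the gene tree distribution. An *invariant* of $R$ is a polynomial that vanishes at $P_{R,\ell}$ for all $\ell$.

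We use two classical facts. Within a population, the merging pairs are uniform and independent of the merging times [12]. Also, $i$ lineages become $j$ lineages in time $t$ with probability

$$g_{ij}(t)=\sum_{h=j}^{i}\gamma_{ijh}\,e^{-\binom h2t},\tag{1}$$

where the $\gamma_{ijh}$ are rational and $\gamma_{ijj}>0$ [19].

### 2.1 Allman, Degnan, and Rhodes (ADR) Theory

Theorem 9 of [3] states that $P_{R,\ell}$ determines $R$ and $\ell$ when $n\ge5$. For $n=5$, ADR computed all linear invariants and all inequalities between two gene tree probabilities. The answer depends on whether $R$ is a caterpillar, a pseudo-caterpillar or a balanced tree.

### 2.2 Quintet Rooting and QR-STAR

Given an unrooted species tree $T$ and $k$ gene trees, QR scores each rooting of $T$ by how much the quintet frequencies violate the ADR constraints. Each balanced quintet has two caterpillars whose inequalities do not conflict with its own [16, Lemma 3]. QR-STAR therefore adds a test of the rooted shape. Remark 2 below explains where this difficulty comes from.

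## 3 Profiles and Simplex Rooting

**Definition 1 (Profile).** A *profile* $j$ assigns an integer $j_S$ to each cluster, such that $j_S=1$ for singletons and

$$1\le j_S\le i_S:=j_{S_1}+j_{S_2}$$

when $S$ has children $S_1,S_2$. Thus $i_S$ lineages enter branch $S$ and $j_S$ leave it. Profiles are ordered coordinatewise.

Profiles are equivalent to the population histories of [7]. Given $j$, generate a gene tree as follows. In each branch $S$, merge uniformly chosen pairs until $j_S$ lineages remain. Above the root, do the same until one remains. Let $\mu_j\in\mathbb R^{\mathcal T}$ be the law of the resulting unrooted topology.

**Definition 2 (Rate-free model).** A *rate-free model* on $R$ is a probability law $\pi$ on profiles. Its gene tree distribution is $\sum_j\pi(j)\mu_j$. The set of all such distributions is denoted by $\Delta_R$.

The MSC is the case $\pi(j)=\prod_S g_{i_Sj_S}(\ell_S)$. Rate-free models also allow population sizes to vary across loci, with arbitrary dependence between branches, and rates to depend in any way on the number of lineages.

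**Definition 3 (Reduced profile).** Let

$$\mathcal Z=\{(1,1),(1,2),(2,1),(1,3),(3,1)\}.$$

The *reduction* $\bar j$ of $j$ replaces $(j_U,j_W)$ by $(1,1)$ if this pair is in $\mathcal Z$, and otherwise equals $j$. Let $J(R)$ be the set of profiles with $\bar j=j$, and let $N(R)=|J(R)|$.

**Simplex Rooting.** The input is an unrooted binary tree $T$ with $n\ge5$ leaves and $k$ gene trees with empirical distribution $\hat p$. Writing $|_Y$ for restriction to a set $Y$ of taxa, the method returns a rooting $R'$ of $T$ that minimizes

$$\operatorname{Cost}(R')=\sum_{|Y|=\min(n,6)}\ \min_{p'\in\Delta_{R'|_Y}}\big\|\hat p|_Y-p'\big\|_1 .$$

Each term is a linear program of constant dimension, so the running time is polynomial in $n$ and $k$.

## 4 Theoretical Results

Throughout, gene trees are independent and free of estimation error. A *cherry* is a pair of leaves with a common neighbor.

### 4.1 Identifiability of Ancestral Lineage Counts

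**Lemma 1 (Ambiguity at the root).** *For every profile $j$, $\mu_j=\mu_{\bar j}$.*

We will show that there are no other linear relations among the $\mu_j$. The first tool is a family of gene trees that force many lineages to survive. It uses the lineage count familiar from minimizing deep coalescences [20].

**Lemma 2 (Test trees).** *Let $j$ be a profile and let clusters $S_1,\dots,S_m$ partition $\mathcal L$. Call a cluster* low *if it is contained in some $S_i$. There is a forest $\Phi$, consisting of $j_{S_i}$ rooted trees on each $S_i$, with the following property.*

*Let $\tau$ be an unrooted binary tree whose leaves, at least three in number, are the trees of $\Phi$. Suppose that no cherry of $\tau$ has both leaves from the same $S_i$. Let $G$ be the gene tree obtained by substituting the trees of $\Phi$ into $\tau$. Then, for every profile $h$:*

*(a) $\mu_h(G)=0$ unless $h_S\ge j_S$ for all low $S$.*

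*(b) If $h_S=j_S$ for all low $S$, then $\mu_h(G)$ is $\kappa$ times the probability that the remaining merges of $h$ assemble $\Phi$ into $\tau$. Here $\kappa>0$ does not depend on $h$ or $\tau$.*

Lemma 2 does not suffice. If $U$ is a single taxon, changing $j_W$ does not change which unrooted gene trees are possible. To separate these profiles we need exact probabilities on a suitable family of trees.

The *tripod* $\tau(\alpha,\beta,\gamma)$ consists of three paths, or *arms*, from a central vertex to leaves $e_1,e_2,o$. Along the arms are attached $\alpha,\beta,\gamma$ further leaves, respectively. It has $d+3$ leaves, where $d=\alpha+\beta+\gamma$. A *peeling* is a sequence of $d$ steps, each contracting a cherry to one leaf. Let $f(\alpha,\beta,\gamma)$ be the number of peelings, and define

$$F_d=\sum_{\alpha+\beta+\gamma=d}f(\alpha,\beta,\gamma)\,x^\alpha y^\beta z^\gamma,\qquad Dg=(x+y)\,g+z\,g(0,0,z).$$

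**Lemma 3 (Tripod polynomials).**

*(a) Let $t+s+q=d$. The coefficient of $x^\alpha y^\beta z^\gamma$ in $x^tD^sF_q$ counts the peelings of $\tau(\alpha,\beta,\gamma)$ whose first $t$ steps avoid $e_2$ and $o$, and whose next $s$ steps avoid $o$.*

*(b) The polynomials $x^tD^sF_q$ with $t,s,q\ge0$ and $q\ne1$ are linearly independent.*

**Theorem 1 (The gene tree simplex).** *For every rooted binary tree $R$, the vectors $\mu_j$, $j\in J(R)$, are linearly independent. Hence $\Delta_R$ is a simplex with $N(R)$ vertices. Two rate-free models on $R$ have the same gene tree distribution if and only if they induce the same law of the reduced profile.*

*Proof.* The last two statements follow from the first and Lemma 1. Suppose that $\sum_{j\in J(R)}\lambda_j\mu_j=0$, and call $j$ *active* if $\lambda_j\ne0$.

**Step 1: no active profile has $j_U,j_W\ge2$.** Otherwise, take a maximal such $j$. Apply Lemma 2 to the partition $U,W$, with $\tau$ a caterpillar in which each of the two cherries has one leaf from $U$ and one from $W$. Only profiles $h\ge j$ give $G$ positive probability. Hence $\lambda_j\mu_j(G)=0$, although $\mu_j(G)>0$.

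**Step 2: reduction to $|U|=1$.** If $\min(j_U,j_W)=1$, the gene tree has the split $U|W$, so it amounts to a pair of rooted trees on $U$ and $W$. Let $\nu^W_j$ be the gene tree law obtained by replacing $U$ with a single taxon $o$, viewed as a law on rooted trees on $W$. Define $\nu^U_j$ symmetrically.

A side that sends one lineage to the root acts on the other side as a single taxon, and its own tree is formed independently. Therefore $\mu_j=\nu_j^U\otimes\nu_j^W$. Tensor products of linearly independent families are linearly independent. By symmetry, it suffices to prove independence of the $\nu_j^W$, indexed by the coordinates of $j$ inside $W$, with $j_W=1$ or $j_W\ge4$. This is trivial for $|W|\le2$, and otherwise it is the theorem for $U=\{o\}$.

Assume from now on that $U=\{o\}$, and let $A,B$ be the children of $W$. For a reduced profile $h$, set

$$q=\max(h_W,2)-2,\qquad s=h_A+h_B-2-q .$$

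Then $q\ne1$. Before only three lineages remain in total, $h$ makes $s$ merges in branch $W$ and $q$ merges above the root. Later merges do not affect the unrooted topology.

**Step 3: no active profile has $j_A,j_B\ge2$.** Otherwise, use the partition $A,B,\{o\}$ and choose such a $j$ whose low coordinates are maximal. Let $d=j_A+j_B-2$.

Every tripod with $\alpha+\beta+\gamma=d$ has at most two cherries avoiding $o$, and these are disjoint. We can therefore label its leaves with the trees of $\Phi$ so that each of these cherries has one tree from $A$ and one from $B$. By Lemma 2 and maximality, the active profiles $h$ that contribute to the resulting gene tree agree with $j$ except at $W$.

For each such $h$, the merge sequences that produce the tripod are the peelings whose first $s$ steps avoid $o$. They all have the same probability, which depends only on $h$. Letting $(\alpha,\beta,\gamma)$ vary, Lemma 3(a) gives

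$$\sum_h\lambda_h\kappa_h\,D^sF_q=0$$

with constants $\kappa_h>0$. Distinct $h$ have distinct $q$, so this contradicts Lemma 3(b).

**Step 4: no active profile has $j_A\ge2$.** By Step 3, such a profile has $j_B=1$. Let $A_1,A_2$ be the children of $A$. Use the partition $A_1,A_2,B,\{o\}$ and choose such a $j$ whose low coordinates are maximal. Let $d=j_{A_1}+j_{A_2}-1$.

Consider a tripod with $\alpha+\beta+\gamma=d$ and $\alpha<d$. Place the tree on $B$ at $e_2$. If $\alpha\ge1$, give the cherry at the end of the first arm one tree from $A_1$ and one from $A_2$. Place the remaining trees arbitrarily. Every other cherry contains $e_2$ or $o$, so Lemma 2 applies.

Since $\alpha<d$, the leaves $e_2,o$ do not form a cherry. The gene tree therefore lacks the split $A|B\cup\{o\}$, and every contributing profile has $h_A\ge2$. By maximality, the active ones agree with $j$ except at $A$ and $W$.

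Such a profile makes $t=d+1-h_A<d$ merges in branch $A$, and these avoid $e_2$ and $o$. As in Step 3, we obtain

$$\sum_h\lambda_h\kappa_h\,x^tD^sF_q=c\,x^d$$

for some constant $c$, since only the coefficient of $x^d$ was not tested. But $x^d=x^dD^0F_0$, and the triples $(t,s,q)$ on the left are distinct and have $t<d$. This contradicts Lemma 3(b). By symmetry, no active profile has $j_B\ge2$.

**Step 5: no active profile remains.** Any remaining one has $j_A=j_B=1$, and hence $j_W=1$. Choose a maximal one and apply Lemma 2 to $A,B,\{o\}$, with $\tau$ the three-leaf tree. This gives $\lambda_j=0$. □

### 4.2 Complete Invariants of the MSC

For a profile $h$, define an exponent vector and a monomial by

$$e(h)=\Big(\tbinom{h_S}{2}\Big)_S\in\mathbb Z^{n-2},\qquad m_h=\prod_S X_S^{\binom{h_S}2},$$

where $S$ ranges over the non-singleton clusters. Distinct profiles give distinct monomials. Let $L_R$ be the linear span of $\Delta_R$.

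**Theorem 2 (The MSC is toric).** *For every rooted binary tree $R$, there is a rational basis $(b_h)_{h\in J(R)}$ of $L_R$ such that, for all $\ell$,*

$$P_{R,\ell}=\sum_{h\in J(R)}m_h\,b_h .$$

*Let $\psi_h$ be linear forms on $\mathbb R^{\mathcal T}$ dual to this basis, so that $\psi_h(P_{R,\ell})=m_h$.*

*(a) The homogeneous linear invariants are exactly the forms that vanish on all $\mu_j$. They form a space of dimension $(2n-5)!!-N(R)$.*

*(b) The ideal of all invariants is generated by these forms and by the binomials*

$$\prod_h\psi_h^{\alpha_h}-\prod_h\psi_h^{\beta_h}\qquad\text{with}\qquad\sum_h\alpha_he(h)=\sum_h\beta_he(h).$$

*Proof.* Expand $\pi(j)=\prod_Sg_{i_Sj_S}(\ell_S)$ using (1). Each term selects integers $h_S$ with

$$j_S\le h_S\le j_{S_1}+j_{S_2}\le h_{S_1}+h_{S_2}.$$

So $\pi(j)$ is a combination of the monomials $m_h$ of profiles $h\ge j$, and $m_j$ has a positive coefficient.

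For $j\in J(R)$, let $\bar\pi(j)$ be the probability that the reduced profile is $j$. If $(j_U,j_W)\notin\mathcal Z$, then $\bar\pi(j)=\pi(j)$. In this case every $h\ge j$ is reduced, because $\mathcal Z$ is closed downwards.

If $(j_U,j_W)=(1,1)$, then

$$\bar\pi(j)=\prod_{S\ne U,W}g_{i_Sj_S}(\ell_S)-\sum_{j'}\pi(j'),$$

where $j'$ agrees with $j$ except at $U,W$ and has $(j'_U,j'_W)\notin\mathcal Z$. The product involves only profiles $h\ge j$ with $h_U=h_W=1$, and $m_j$ has a positive coefficient in it. The sum involves only reduced profiles $h>j$.

Thus $\bar\pi(j)=\sum_{h\in J(R)}\Gamma_{jh}m_h$ for a triangular rational matrix $\Gamma$ with positive diagonal. By Theorem 1, the vectors $b_h=\sum_j\Gamma_{jh}\mu_j$ form a basis of $L_R$. By Lemma 1, $P_{R,\ell}=\sum_j\bar\pi(j)\mu_j=\sum_hm_hb_h$.

Distinct monomials are linearly independent functions, so the distributions $P_{R,\ell}$ span $L_R$. This proves (a). Modulo the linear invariants, every polynomial can be written in the $\psi_h$. It is an invariant exactly when it lies in the kernel of the substitution $\psi_h\mapsto m_h$. That kernel is spanned by the stated binomials [14, Lemma 4.1]. □

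The theorem also describes the model itself. A vector $p$ is an MSC distribution on $R$ if and only if $p\in L_R$, all $\psi_h(p)$ are positive, and the linear system $\langle e(h),\ell\rangle=-\log\psi_h(p)$ has a positive solution $\ell$.

**Example.** For $R=((((a,b),c),d),e)$, write $X,Y,Z$ for the variables of the three clusters, from smallest to largest. The six monomials are $1,X,Y,XY,XY^3,XY^3Z^6$. With the quintet probabilities $u_i$ numbered as in [3,16], the law of the reduced profile is:

| Reduced profile | Probability |
|---|---|
| $(1,1,1)$ | $u_1-u_2-u_4+u_5$ |
| $(2,1,1)$ | $3(u_4-u_5)$ |
| $(1,2,1)$ | $3(u_2-u_5)$ |
| $(2,2,1)$ | $9(u_5-u_7)$ |
| $(2,3,1)$ | $18(u_6-u_5)$ |
| $(2,3,4)$ | $15(u_5+u_7-u_6)$ |

Four facets of $\Delta_R$ are ADR inequalities. The other two involve more than two gene trees.

**Remark 1.** Profiles with values in $\{1,2\}$ show that $N(R)\ge2^{n-3}$. A profile is determined by how the $n-1$ merges are divided among the $n-1$ ancestral populations, so $N(R)<4^n$.

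The monomial form also extends to related settings. Setting some $\ell_S=0$ identifies monomials and adds the corresponding $b_h$, and these sums remain independent. This covers polytomies and several individuals per species. For rooted gene trees, add an outgroup $U=\{o\}$ and let $\ell_W\to\infty$.

### 4.3 Root Identifiability and Statistical Consistency

**Definition 4 (Informative profile).** Let $|W|\ge2$. A profile is *informative at $W$* if $j_W<i_W$ and, in addition, either $i_W\ge4$ or $(j_U,j_W)\notin\mathcal Z$. The definition for $U$ is symmetric.

**Lemma 4 (Restriction).** *A rate-free model on $R$ induces a rate-free model on $R|_Y$ for the restricted gene tree. Its profile counts the lineages that contain a taxon of $Y$.*

We write $ab|c|de$ for the quintet with cherries $ab$ and $de$, and call $c$ its *middle* leaf.

**Lemma 5 (Quintet comparisons).** *The following hold in every rate-free model on five taxa.*

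*(a) Given no merge below the root, each quintet has probability $1/15$. If $U=\{o\}$, then given that four lineages enter $W$ and a merge occurs there, a quintet has probability $1/9$ if $o$ is its middle leaf and $1/18$ otherwise.*

*(b) If the species tree is $((S,b),o)$ with $|S|=3$, then*

$$\mathbb P(o\text{ is middle})-\mathbb P(b\text{ is middle})=\tfrac16\,\mathbb P\big(j_S=3,\ j_{S\cup\{b\}}<4\big).$$

*(c) Let $B$ and $C$ be sibling clusters. Suppose that two quintets differ by exchanging a taxon of $B$ with a taxon of $C$, and that neither has a cherry inside $B$ or inside $C$. Then they have the same probability.*

**Theorem 3 (Exact criterion for rooting).** *Let $R$ be a rooted binary tree with $n\ge5$ leaves and unrooted topology $T$. Let $\pi$ be a rate-free model on $R$ with gene tree distribution $p$. The following are equivalent.*

1. *No other rooting $R'$ of $T$ has $p\in\Delta_{R'}$.*
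2. *For each of $U,W$ that is not a singleton, some profile of positive probability is informative there.*
3. *For every other rooting $R'$ of $T$, some set $Y$ of $\min(n,6)$ taxa has $p|_Y\notin\Delta_{R'|_Y}$.*

*When these hold, Simplex Rooting applied to $T$ is a statistically consistent estimator of $R$.*

*Proof.* Lemma 4 gives (3)⇒(1).

For (1)⇒(2), suppose that $W$ has children $A,B$ and that no profile in the support of $\pi$ is informative at $W$. Each such profile has either $j_W=i_W$, or $i_W\le3$ and $(j_U,j_W)\in\mathcal Z$. In the second case, Lemma 1 lets us replace $(j_U,j_W)$ by $(1,i_W)$. So $p$ arises from a model in which the lineages leaving $A$, $B$ and $U$ next merge above the root. This is also a model on $(A,(B,U))$ with no merges in branch $B\cup U$, so (1) fails.

For (2)⇒(3), let $R'\ne R$. By symmetry, assume that $W$ has children $A,B$ and that $R'$ is rooted on branch $A$ or below it. Then $B$ and $U$ are sibling clusters of $R'$. By Lemma 4, it suffices to find $Y$ with at most six taxa.

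Fix a profile $j$ that is informative at $W$ and has $\pi(j)>0$. Fix forests entering $W$ and leaving $U$ that have positive probability under $j$. In each case below, the taxa of $Y$ are taken from distinct trees of these forests, and the letters $a,b,u$ denote taxa of $A,B,U$. The first merge in $W$ joins any prescribed pair of entering lineages with positive probability.

If $i_W\ge4$, one of the first three cases applies. If $i_W\le3$, one of the last two applies.

*Case 1: $j_A\ge3$.* Take $Y=\{a_1,a_2,a_3,b,u\}$. By Lemma 5(b), $u$ is the middle leaf strictly more often than $b$. In $R'|_Y$ these two taxa are siblings, so every model on that tree treats them symmetrically.

*Case 2: $j_B\ge3$.* Take $Y=\{b_1,b_2,b_3,a,u\}$. By Lemma 5(b), $u$ is the middle leaf strictly more often than $a$. The same lemma on $R'|_Y$ gives the reverse weak inequality.

*Case 3: $j_A=j_B=2$.* Take $Y=\{a_1,a_2,b_1,b_2,u\}$. The quintets $a_1b_1|u|a_2b_2$ and $a_1b_1|b_2|a_2u$ both require four lineages of $Y$ to enter $W$. By Lemma 5(a), the first is strictly more probable. By Lemma 5(c), they are equally probable on $R'|_Y$.

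*Case 4: $i_W=3$, $j_W=2$, $j_U\ge2$.* Take $Y=\{a,b,c,u_1,u_2\}$, with $c$ from the third lineage entering $W$. The quintet $au_1|b|cu_2$ arises only when no lineages of $Y$ merge below the root. The quintet $ab|u_1|cu_2$ is equally likely in that event, and it can also arise when $a,b$ merge in $W$. It is therefore strictly more probable. By Lemma 5(c), the two are equally probable on $R'|_Y$.

*Case 5: $j_W=1$, $j_U\ge4$.* Take $Y=S\cup\{a,b\}$ with $S=\{u_1,\dots,u_4\}$. Then $R|_Y=(S,(a,b))$ and $R'|_Y=((S,b),a)$. Suppose that some model on $R'|_Y$ produces $p|_Y$.

Since $p|_Y$ is symmetric in $a,b$, we may apply Lemma 5(b) to each triple in $S$. It shows that this model almost surely has no merge in branch $S\cup\{b\}$ when at least three lineages leave $S$. When at most two leave $S$, Lemma 1 lets us omit the merges in that branch.

Hence $p|_Y$ arises from a model on $R|_Y$ whose profiles $h$ all have $h_{\{a,b\}}=2$. None of these reduces to a profile with $(h_S,h_{\{a,b\}})=(4,1)$. The model induced by $\pi$ gives such a profile positive probability, contradicting Theorem 1.

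Finally, $\hat p\to p$ almost surely. By Lemma 4 the cost of $R$ tends to zero. Since the simplices are closed, (3) implies that every other cost tends to a positive limit. □

**Remark 2.** Suppose that all profiles have positive probability. This holds under the MSC even when the positive, finite branch lengths vary arbitrarily across loci. For $n\ge5$ and $|W|\ge2$, an informative profile at $W$ then exists unless $|W|=2$ and $|U|=3$. The balanced five-taxon tree is therefore the only exception. Its simplex lies inside the simplices of two caterpillars, which explains the shape test in QR-STAR. Under the ordinary MSC its root is still identifiable [3].

### 4.4 Mixtures of Species Trees

Different parts of a genome may follow different species trees. For sequence models, Rhodes and Sullivant [13] proved generic identifiability of large mixtures of trees that share deep splits. Theorem 2 yields a result for the MSC that needs no shared structure.

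Write $\partial_S$ for the derivative in $\ell_S$ and $\partial_v$ for the derivative in direction $v\in\mathbb R^{n-2}$. Let $V_{R,\ell}$ be the span of $P_{R,\ell}$ and its first derivatives. The next lemma uses a monomial degeneration, in the spirit of [9].

**Lemma 6 (Avoiding a subspace).** *Let $n\ge7$ and let $K\subseteq\mathbb R^{\mathcal T}$ be a subspace of dimension less than $2^{n-7}$. For every $R$, there is an $\ell$ at which:*

*(a) $P_{R,\ell}$ and its $n-2$ first derivatives are linearly independent modulo $K$;*

*(b) if $\partial_S\partial_vP_{R,\ell}\in K+V_{R,\ell}$ for all $S$, then $v=0$.*

**Theorem 4 (Identifiability of mixtures).** *Let $n\ge7$ and $(r-1)(n-1)<2^{n-7}$. Let $R_1,\dots,R_r$ be any rooted binary trees on $\mathcal L$, with repetitions allowed. For almost all positive weights $w_i$ and branch lengths $\ell_i$, the distribution $\sum_iw_iP_{R_i,\ell_i}$ has a unique representation, up to reordering, as a mixture of at most $r$ MSC distributions on rooted binary trees.*

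*Proof.* We follow the tangent space approach to uniqueness of tensor decompositions [5]. Uniqueness is unaffected by scaling, so we drop the condition $\sum_i w_i=1$. Write

$$\theta=(w_i,\ell_i)_i,\qquad P_i=P_{R_i,\ell_i},\qquad V_i=V_{R_i,\ell_i},\qquad V=\sum_iV_i,\qquad \Psi(\theta)=\sum_iw_iP_i .$$

Call $\theta$ *regular* if $\dim V=r(n-1)$ and, for each $i$, only $v=0$ satisfies $\partial_S\partial_vP_i\in V$ for all $S$. The first condition can be met by applying Lemma 6(a) to one component at a time. For a fixed $i$, both conditions can be met by choosing $\ell_i$ last, with $K=\sum_{i'\ne i}V_{i'}$.

Together, these two conditions say that a certain matrix with analytic entries has full column rank. So the regular points form an open set of full measure, for every choice of $r$ topologies.

Suppose that uniqueness fails on a set of positive measure. Then it fails on such a set for one fixed list of competing topologies $R'_1,\dots,R'_{r'}$, with $r'\le r$ and mixture map $\Psi'$. All maps are polynomial in the weights and the variables $X_S$. We use three standard facts [10]:

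- A semialgebraic set of positive measure has nonempty interior.
- A semialgebraic relation has a semialgebraic choice function.
- A semialgebraic function on an open set is $C^2$ on a dense open subset.

They give a nonempty open set $O$ of regular points and a $C^2$ map $g$ with $\Psi=\Psi'\circ g$ on $O$, where $g(\theta)$ is never a reordering of the original mixture.

Since $d\Psi$ has rank $r(n-1)$, we have $r'=r$ and $g$ is a local diffeomorphism. Shrink $O$ so that $g(O)$ consists of regular points. Both differentials then have image $V$, and the chain rule gives

$$d^2\Psi'(dg\,\xi,dg\,\eta)\equiv d^2\Psi(\xi,\eta)\equiv\sum_iw_i\,\partial_{\xi_i}\partial_{\eta_i}P_i\pmod V,$$

where $\xi_i,\eta_i$ are the $\ell_i$-components of $\xi,\eta$.

By regularity, this vanishes modulo $V$ for all $\eta$ exactly when every $\xi_i$ is zero. The differential $d\Psi$ maps these vectors $\xi$ onto $M=\operatorname{span}(P_1,\dots,P_r)$. The same argument for $\Psi'$ gives $M=\operatorname{span}(P'_1,\dots,P'_r)$.

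Thus each competing component can be written as $P'_m=\sum_ic_i(\theta)P_i$, with differentiable coefficients. Differentiating in $\ell_i$ shows that $V_i\subseteq M+V'_m$ whenever $c_i\ne0$. Modulo $M$, the spaces $V_i$ are independent and have dimension $n-2$, and $V'_m$ also has dimension $n-2$. So exactly one $c_i$ is nonzero. It equals 1, since both $P'_m$ and $P_i$ are probability vectors.

The two lists of distributions therefore agree up to order, and so do their weights, by linear independence. By ADR's theorem, the rooted trees and branch lengths agree as well. This contradicts the choice of $g$. □

**Remark 3.** The bound allows two components for $n\ge11$, and more than 289,000 for $n=30$. No bound valid for all topologies can grow faster than exponentially. Indeed, if all $R_i$ equal $R$, the $r(n-1)$ parameters are mapped into a space of dimension $N(R)<4^n$.

## 5 Discussion and Concluding Remarks

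The five-taxon constraints used by QR and QR-STAR are the first instance of a structure shared by all species trees. The linear invariants of the MSC express only that lineages merge in uniformly chosen pairs, so they survive any variation of population size across loci. The facets of $\Delta_R$ say that the probabilities of lineage counts are nonnegative. The binomial invariants are the additional equations imposed by the Kingman rates with fixed branch lengths.

Several limits should be kept in mind. All results concern true gene trees, and Simplex Rooting has not been tested in simulations. The facets of $\Delta_R$ give all linear inequalities for rate-free models, but the ordinary MSC may satisfy more. Theorem 4 is generic, so it does not cover components that are constrained to share branch lengths, as in some models of hybridization.

Three questions remain open here. The forms $\psi_h$ come from linear algebra of exponential size, and it would be useful to evaluate them on a gene tree in polynomial time. We have not bounded the degrees of the binomials needed in Theorem 2. It is also natural to ask how much of Theorem 1 survives on species networks, where quintets already carry information that quartets lack [6].

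## References

1. Allman, E.S., Baños, H., Garrote-López, M., Rhodes, J.A.: Identifiability of level-1 species networks from gene tree quartets. Bulletin of Mathematical Biology **86** (2024)
2. Allman, E.S., Degnan, J.H., Rhodes, J.A.: Determining species tree topologies from clade probabilities under the coalescent. Journal of Theoretical Biology **289**, 96–106 (2011)
3. Allman, E.S., Degnan, J.H., Rhodes, J.A.: Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. Journal of Mathematical Biology **62**, 833–862 (2011)
4. Allman, E.S., Degnan, J.H., Rhodes, J.A.: Split probabilities and species tree inference under the multispecies coalescent model. Bulletin of Mathematical Biology **80**, 64–103 (2018)
5. Chiantini, L., Ottaviani, G.: On generic identifiability of 3-tensors of small rank. SIAM Journal on Matrix Analysis and Applications **33**, 1018–1037 (2012)
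6. Cummings, J., Curiel, M., Currie, B., Kagy, B., Ranasinghe, U., Rhodes, J.A.: Identifiability of phylogenetic networks and quintet concordance factors. arXiv:2608.03544 (2026)
7. Degnan, J.H., Rhodes, J.A.: There are no caterpillars in a wicked forest. Theoretical Population Biology **105**, 17–23 (2015)
8. Degnan, J.H., Salter, L.A.: Gene tree distributions under the coalescent process. Evolution **59**, 24–37 (2005)
9. Draisma, J.: A tropical approach to secant dimensions. Journal of Pure and Applied Algebra **212**, 349–363 (2008)
10. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
11. Evans, S.N., Speed, T.P.: Invariants of some probability models used in phylogenetic inference. Annals of Statistics **21**, 355–377 (1993)
12. Kingman, J.F.C.: The coalescent. Stochastic Processes and their Applications **13**, 235–248 (1982)
13. Rhodes, J.A., Sullivant, S.: Identifiability of large phylogenetic mixture models. Bulletin of Mathematical Biology **74**, 212–231 (2012)
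14. Sturmfels, B.: Gröbner Bases and Convex Polytopes. American Mathematical Society (1996)
15. Sturmfels, B., Sullivant, S.: Toric ideals of phylogenetic invariants. Journal of Computational Biology **12**, 204–228 (2005)
16. Tabatabaee, Y., Roch, S., Warnow, T.: Statistically consistent rooting of species trees under the multispecies coalescent model. In: Proceedings of RECOMB (2023)
17. Tabatabaee, Y., Roch, S., Warnow, T.: QR-STAR: a polynomial-time statistically consistent method for rooting species trees under the coalescent. Journal of Computational Biology **30** (2023)
18. Tabatabaee, Y., Sarker, K., Warnow, T.: Quintet Rooting: rooting species trees under the multi-species coalescent model. Bioinformatics **38**(Supplement 1), i109–i117 (2022)
19. Tavaré, S.: Line-of-descent and genealogical processes, and their applications in population genetics models. Theoretical Population Biology **26**, 119–164 (1984)
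20. Than, C., Nakhleh, L.: Species tree inference by minimizing deep coalescences. PLoS Computational Biology **5**, e1000501 (2009)

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

By symmetry, assume $j_U=1$. The unrooted topology is fixed once three lineages remain, so $j_W=1$ and $j_W=2$ give the same law.

Now consider three lineages from $W$ and one from $U$. The next merge determines the quartet on these four lineages. That quartet is uniform whether the pair is chosen among all six pairs or among the three pairs in $W$. Hence $j_W=3$ gives the same law as $j_W=2$. □

### A.2 Proof of Lemma 2

We construct a forest $\Phi_S$ with $j_S$ trees for each low cluster $S$, starting from the singletons. If $S$ has children $S',S''$, begin with $\Phi_{S'}\cup\Phi_{S''}$. If merges are needed, join one tree from each child, and then join further trees to the result one at a time. Every clade created at $S$ thus meets both children of $S$. Let $\Phi=\bigcup_i\Phi_{S_i}$. For low $S$, the clades of $\Phi$ contained in $S$ are then exactly the clades of $\Phi_S$.

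Call the leaf set on either side of an edge a *side*. A side of $\tau$ with at least two leaves contains a cherry. Hence every side of $G$ that is not a clade of $\Phi$ contains both trees of some cherry of $\tau$, and so lies in no $S_i$. For low $S$, it follows that every side of $G$ inside $S$ lies within one of the $j_S$ trees of $\Phi_S$.

In any history that produces $G$, the lineages leaving $S$ partition $S$ into sides of $G$. There are therefore at least $j_S$ of them, which proves (a). If there are exactly $j_S$, they form $\Phi_S$. This proves (b), with $\kappa$ the probability of obtaining $\Phi$ under the low coordinates of $j$. □

### A.3 Proof of Lemma 3

(a) Call an arm *empty* if no further leaves are attached to it. For $d\ge1$, a tripod has one cherry at the end of each nonempty arm, and contracting it shortens that arm by one. If two arms are empty, their end leaves form one more cherry. There are no others.

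A step that avoids $e_2$ and $o$ must therefore shorten the first arm. Prefixing such a step multiplies the generating polynomial by $x$. A step that avoids $o$ shortens the first or second arm or, when $\alpha=\beta=0$, contracts $e_1e_2$ and leaves $\tau(0,0,\gamma-1)$. Prefixing such a step applies $D$. The claim follows by induction.

(b) Let

$$H_s=D^s1=\sum_{i=0}^s(x+y)^iz^{s-i},\qquad E_q=F_q-2^qH_q .$$

A tripod with an empty arm is a caterpillar and has $2^d$ peelings. So $E_q$ vanishes when $x=0$ or $y=0$, and $xy$ divides $E_q$. In particular,

$$D^sF_q=2^qH_{s+q}+(x+y)^sE_q .$$

Since $D^sF_0=H_s$, it suffices to prove independence of the polynomials $x^tH_s$ together with the polynomials $x^t(x+y)^sE_q$ for $q\ge2$.

We have $f(1,1,0)=4$ and $f(1,1,\gamma)=2\cdot2^{\gamma+1}+f(1,1,\gamma-1)$. Hence $f(1,1,\gamma)=2^{\gamma+3}-4$. The coefficient of $xyz^{q-2}$ in $E_q$ is thus

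$$(2^{q+1}-4)-2\cdot2^q=-4 .$$

As $E_q$ is homogeneous of degree $q$ and divisible by $xy$, its degree in $z$ is exactly $q-2$.

Consider a linear relation, written as

$$\sum_sA_s(x)H_s+\sum_{q\ge2}B_q(x,x+y)E_q=0 .$$

Setting $y=0$ removes the second sum. Each $H_s(x,0,z)$ is monic of degree $s$ in $z$, so every $A_s$ is zero. The $E_q$ have distinct degrees in $z$, so every $B_q(x,x+y)$ is zero. Since $x$ and $x+y$ are algebraically independent, all coefficients of $B_q$ vanish. □

### A.4 Proof of Lemma 4

Condition on the profile, and call a lineage *marked* if it contains a taxon of $Y$. For each merge, first decide whether both lineages are marked. The probability of this depends only on the current numbers of marked and unmarked lineages. If both are marked, the pair is uniform among the marked pairs. Otherwise, the forest induced on $Y$ does not change.

All these decisions can therefore be made before any pair is chosen. They determine the induced profile, and given them, the induced merges are successive uniform choices. □

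### A.5 Proof of Lemma 5

(a) The first claim holds by symmetry, since all quintets have the same shape. For the second, the first merge is uniform among the six pairs avoiding $o$. The quartet on the remaining lineages is uniform, as in the proof of Lemma 1. So the probability of a quintet is $1/18$ times its number of cherries avoiding $o$.

(b) If $j_S\le2$, then $b$, $o$ and the lineages leaving $S$ number at most four. By Lemma 1 they are joined uniformly, so $b$ and $o$ are symmetric. They are also symmetric if no merge occurs below the root. In the remaining event, (a) gives the difference $3/9-3/18=1/6$.

(c) Condition on the profile. A merge in or below branch $B$ or $C$ creates a cherry inside that cluster, and then both quintets have probability zero. Otherwise all taxa of $B\cup C$ enter the same population as separate lineages, and they are exchangeable. □

### A.6 Proof of Lemma 6

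We first find a large product set among the exponent vectors. Up to symmetry, one of the following cases holds, where $A,B$ are the children of $W$ and $A_1$ is a child of $A$.

| Case | Coordinates | Values |
|---|---|---|
| $U,A$ not singletons | $(h_A,h_W,h_U)$ | $(1,1,1),(2,1,1),(2,2,2),(2,3,2)$ |
| $U$ a singleton, $A,B$ not | $(h_A,h_B,h_W)$ | $(1,1,1),(2,1,1),(1,2,1),(2,2,4)$ |
| $U,B$ singletons, $A_1$ not | $(h_{A_1},h_A,h_W)$ | $(1,1,1),(2,1,1),(1,2,1),(2,3,4)$ |

Assigning values in $\{1,2\}$ to the other $n-5$ non-singleton clusters always gives a reduced profile. The exponent vectors of these profiles form a set $E=E_0\times\{0,1\}^{n-5}$, where $E_0\subset\mathbb Z^3$ consists of four affinely independent points.

Let $C\subseteq\mathbb R^E$ be the space of functions given by polynomials of degree at most two. A nonzero element of $C$ is nonzero at $2^{n-7}$ or more points. To see this, restrict it to one of the four cubes on which it is nonzero, write it as a multilinear polynomial, and select a monomial of highest degree. Every assignment to the variables outside this monomial leaves a nonzero polynomial, and there are at least $2^{n-7}$ such assignments.

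Let $Q:\mathbb R^{\mathcal T}\to\mathbb R^E$ consist of the corresponding forms $\psi_h$, and let $\Lambda_\ell$ be the diagonal matrix with entries $\exp(-\langle e,\ell\rangle)$, $e\in E$. By Theorem 2, every polynomial $\varphi$ satisfies

$$Q\big(\varphi(-\partial)P_{R,\ell}\big)=\Lambda_\ell\,(\varphi(e))_{e\in E}.$$

Choose a positive vector $\ell_0$ for which the numbers $\langle e,\ell_0\rangle$ are distinct. Order the coordinates by decreasing value of these numbers, and take a basis of $Q(K)$ in echelon form. After rescaling each basis vector, we see that $\Lambda_{t\ell_0}^{-1}Q(K)$ converges, as $t\to\infty$, to the coordinate subspace on the pivots.

This limit has dimension less than $2^{n-7}$, so it meets $C$ only in zero. Trivial intersection is an open condition, so the same holds for $\Lambda_\ell^{-1}Q(K)$ when $\ell=t\ell_0$ and $t$ is large. For this $\ell$ and $\deg\varphi\le2$,

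$$\varphi(-\partial)P_{R,\ell}\in K\quad\Longrightarrow\quad\varphi\text{ vanishes on }E .$$

Since $E$ affinely spans $\mathbb R^{n-2}$, part (a) follows.

Under the hypothesis of (b), each function $e\mapsto e_S\langle v,e\rangle$ agrees on $E$ with an affine function. Let $S$ be a cube coordinate, and subtract the value at $e_S=0$ from the value at $e_S=1$. This shows that $\sum_{S'\ne S}v_{S'}e_{S'}$ is constant on $E$, so $v_{S'}=0$ for all $S'\ne S$. Since $n\ge7$, there are at least two cube coordinates, and hence $v=0$. □
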